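# A Dimension for Every Feature: Heterogeneous Distribution Shift without Additivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Simchowitz, Ajay, Agrawal and Krishnamurthy showed that an additive predictor $f(x)+g(y)$ can tolerate a large shift in $x$ when $f$ comes from a simple class. They hypothesized that, even without additivity, resilience to a shift in a feature is determined by the complexity of the model's dependence on that feature. We identify this complexity and prove the hypothesis in the minimax sense.

To every binary class on $k$ features we attach *conditional VC dimensions* $\mathrm{vc}_1,\dots,\mathrm{vc}_k$. Given $n$ labels and enough unlabeled training data, the minimax test error is $\sum_j\nu_j\mathrm{vc}_j/n$ up to logarithms, where $\nu_j$ is the density ratio of the first $j$ features. One learner attains this for all test distributions at once, without knowing either distribution. For regression, a scale-sensitive version of the dimension gives a guarantee for arbitrary bounded classes that needs no additivity, conditional completeness or unlabeled data. When the training covariate law is known, it also characterizes the cost of large shifts for every class with finite fat-shattering dimensions. The proofs pass through partial concept classes, which take the place of the orthogonal decomposition in the additive case.

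## 1 Introduction

The standard covariate shift bound multiplies the training error by the joint density ratio. It treats all features alike, although in practice some shifts are far more damaging than others. Simchowitz et al. (2023), henceforth SAAK, explained this for additive models. Under an assumption they call conditional completeness, the joint density ratio multiplies only the rate of the simple component and a second-order term. The rate of the complex component is multiplied by a marginal density ratio, which can be much smaller.

SAAK regarded additivity as a test case. Their broader hypothesis was that each feature has a complexity that predicts the damage done by shifting it. Most of their experiments concern non-additive problems, including logical combinations of two attributes. The following example shows why it is not obvious what this complexity should be.

**Example 1.1.** Let $\mathcal F$ be the thresholds on a scalar $x$, and let $\mathcal G$ be a binary class on $y$ with large VC dimension $D$. Suppose the law of $y$ is unchanged and the joint density ratio is $\nu$. Our results show that the optimal error is of order $(D+\nu)/n$ for targets $f(x)\oplus g(y)$, and of order $\nu D/n$ for targets $f(x)\vee g(y)$. The feature $x$ is equally simple in the two problems. In the second, however, one value of $x$ can hide $g$ while another exposes it.

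**Contributions.** We measure a model's dependence on a feature by asking how many labels remain free after the labels of nearby points have been fixed. Here "nearby" means differing only in that feature.

- For every binary class, these dimensions determine the minimax error under heterogeneous shift, up to logarithms (Theorem 1). In this respect every class behaves like a sum of components with one dimension each.
- For every bounded real-valued class, we obtain a regression bound of the form SAAK obtained for additive classes (Theorem 2). It improves their rates and allows any number of features.
- We prove a regression lower bound for every class (Theorem 3). It is matched for stable classes given enough unlabeled data (Corollary 3.1). It is also matched for all classes with finite fat-shattering dimensions under large shifts, if the training covariate law is known (Theorem 4).

Our results concern what is statistically possible. The learner is not computationally efficient, and it is not empirical risk minimization (ERM).

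**Proof Techniques.** Suppose a pilot predictor is accurate on the training distribution. We use it to predict the target on a fixed slice $\{x=x_0\}$, which may have no training mass. We then use the slice to predict the target everywhere else.

Each leg of this round trip is a problem of learning a *partial* concept class whose dimension is the conditional one. The round trip does not reduce the number of errors, but it changes their shape. Apart from a small set, errors made on the return leg occur where the slice was mispredicted, and that event depends on $y$ alone. A tournament that discounts such events selects the next predictor. We repeat this once for each feature.

**Related Work.** SAAK is the closest work. Sharp covariate shift rates are known for kernel and smoothness classes (Ma et al., 2023; Zamolodtchikov, 2026), and for VC classes under transfer exponents (Hanneke and Kpotufe, 2019). These results do not assign costs to individual features. Dong and Ma (2023) study extrapolation of additive models, and Montasser et al. (2024) study shifts generated by transformations. Gu et al. (2026) and Gu (2026) obtain squared nuisance errors in partially linear models, which parallel the last term in our Theorem 2.

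We borrow several tools.

- Partial concept classes and their compression schemes are due to Alon et al. (2021), building on Haussler et al. (1994). Attias et al. (2022) used them to separate labeled from unlabeled complexity in robust learning.
- Building candidate lists from unlabeled data follows Hopkins et al. (2022).
- Our selection step combines tournaments (Birgé, 2006), intersection of intervals (Lepskii, 1990), balancing weights (Hirshberg and Wager, 2021), and the idea of ignoring small disagreements (Amortila et al., 2024).

To our knowledge, the conditional dimensions, the round trip and the resulting characterization are new.

## 2 Theoretical Setup

Covariates are $w=(x_1,\dots,x_k)\in\mathcal W=\mathcal X_1\times\dots\times\mathcal X_k$. To avoid measurability questions we take the $\mathcal X_j$ countable. No bound depends on their cardinalities. The training and test covariate laws are $P$ and $Q$, and the features may be arbitrarily dependent under both.

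**Assumption 2.1 (Well-specification).** The learner knows a class $\mathcal H\subset[0,1]^{\mathcal W}$. For some $h_\star\in\mathcal H$, labels are $z=h_\star(w)+\xi$, where $\mathbb E[e^{\lambda\xi}\mid w]\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.

The learner receives $n$ labeled and $m\ge0$ unlabeled independent examples from $P$. It receives nothing from $Q$. Its risk is
$$\mathcal R_{\mathrm{test}}(h)=\mathbb E_Q(h-h_\star)^2 .$$
For binary functions this is the misclassification probability.

**Distribution Shift.** A *$j$-cylinder* is a subset of $\mathcal W$ whose membership depends only on $x_1,\dots,x_j$.

**Definition 2.1.** The coefficient $\nu_j$ is the least number such that $Q(B)\le\nu_jP(B)$ for all $j$-cylinders $B$. For $S\subset[k]$, we call $(P,Q)$ an *$S$-shift of size $\nu$* if $Q\le\nu P$ and the features outside $S$ have the same joint law under $P$ and $Q$.

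Thus $1\le\nu_1\le\dots\le\nu_k$. The setting of SAAK is $k=2$ and $(x_1,x_2)=(y,x)$. Our $\nu_1$ and $\nu_2$ are then their $\nu_y$ and $\nu_{x,y}$.

**Conditional Dimension.** The following is our central definition.

**Definition 2.2.** Let $(w_i,w_i')_{i\le r}$ be pairs of points such that $w_i$ and $w_i'$ agree outside $S$. We call $w_i'$ the *anchor* of $w_i$. The pairs are *$(t,s)$-shattered* if there are reals $\ell_i,a_i$ such that, for every $\sigma\in\{\pm1\}^r$, some $h\in\mathcal H$ satisfies
$$\sigma_i\,(h(w_i)-\ell_i)\ge t\quad\text{and}\quad|h(w_i')-a_i|\le s\qquad\text{for all }i\le r.$$
Let $\dim_S(t,s)$ be the supremum of such $r$, and put $\dim_S(t)=\min_{s>0}\dim_S(t,s)$. For binary classes put $\mathrm{vc}_S=\dim_S(1/2,0)$ and $\mathrm{vc}_j=\mathrm{vc}_{\{j\}}$.

In words, $\mathrm{vc}_j$ counts points that can be shattered while each has a neighbor in direction $j$ whose label is held fixed. Dropping the condition on anchors gives the usual fat-shattering dimension, so $\dim_S(t,s)\le\mathrm{fat}(t)$. For binary classes, $\dim_S(t,s)=\mathrm{vc}_S$ whenever $t\le1/2$ and $s<1/2$.

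**Notation.** Constants $c,C$ and the symbol $\lesssim$ may depend on $k$. The notation $\widetilde O$ also hides powers of logarithms, with exponents depending on $k$. Throughout, $\delta\in(0,1/2]$. For a power of two $\varepsilon\le1/2$, let $\mathcal T(\varepsilon)=\{1/2,1/4,\dots,\varepsilon\}$.

## 3 Results

### 3.1 Binary Function Classes

**Theorem 1.** Let $\mathcal H$ be any binary class of finite VC dimension.

**(a)** There is a learner such that, for every $P$ and $h_\star$, with probability at least $1-\delta$ and simultaneously for all $Q$,
$$\mathcal R_{\mathrm{test}}(\hat h)\le\widetilde O\left(\sum_{j=1}^k\frac{\nu_j(1+\mathrm{vc}_j)}{n}+\frac{\nu_k\,\mathrm{VC}(\mathcal H)}{n+m}\right).$$

**(b)** Let $j\in[k]$ and $\nu\ge1$. Every learner has expected risk at least $c\min\{1,\nu\,\mathrm{vc}_j/n\}$ on some $\{j\}$-shift of size $\nu$ and some $h_\star\in\mathcal H$. This holds even if labels are noiseless and the learner is told $P$ and $Q$.

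A $\{j\}$-shift of size $\nu_j$ respects any prescribed bounds $\nu_1\le\dots\le\nu_k$. Suppose that each $\mathrm{vc}_j\ge1$ and that $m\ge n\,\mathrm{VC}(\mathcal H)$. Then the minimax risk under those bounds is
$$\widetilde\Theta\left(\min\Big\{1,\ \frac1n\sum_{j=1}^k\nu_j\,\mathrm{vc}_j\Big\}\right).$$

Now order the features so that $\mathrm{vc}_1\ge\dots\ge\mathrm{vc}_k$. Under an $S$-shift, $\nu_j=1$ for all $j<\min S$. So one predictor has error
$$\widetilde O\left(\frac{\mathrm{VC}(\mathcal H)+\nu\max_{j\in S}\mathrm{vc}_j}{n}\right)$$
under every $S$-shift of every size $\nu$, and this is optimal for each $S$. The numbers $\mathrm{vc}_j$ therefore rank the features by the damage their shifts can do.

### 3.2 Nonparametric Rates

Fix powers of two $\varepsilon\le1/2$ and $\kappa\ge1$. The parameter $\kappa$ sets how accurately anchors are fixed. Let $\varepsilon_0=\varepsilon/(2^{11}\kappa^2)^k$ and $\Lambda=\log\frac{\kappa(n+m)}{\varepsilon\delta}$. Define
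$$D_1=1+\mathrm{fat}(\varepsilon_0),\qquad D_j=1+\sup_{t\ge\varepsilon_0}\dim_{\{j,\dots,k\}}(t,t/\kappa)\quad(j\ge2),$$
$$\Gamma=1+\sup_{t\ge\varepsilon_0}t^2\,\mathrm{fat}(t).$$
Note that $D_1\ge\dots\ge D_k$.

**Theorem 2.** Let $\mathcal H\subset[0,1]^{\mathcal W}$ be any class with $D_1<\infty$. There is a learner such that, for every $P$ and $h_\star$, with probability at least $1-\delta$ and simultaneously for all $Q$,
$$\mathcal R_{\mathrm{test}}(\hat h)\le\varepsilon^2+C(\kappa\Lambda)^C\left(\sum_{j=1}^k\frac{\nu_jD_j}{n}+\frac{\nu_k\Gamma}{n+m}\right).$$

**Theorem 3.** Let the noise be standard normal. Let $\mathcal H$ be any class, and let $S\subset[k]$, $\nu\ge1$ and $t\in(0,1/2]$. Suppose that
$$n\le\frac{c\,\nu\dim_S(t,t/\sqrt\nu)}{t^2\log(2/t)}.$$
Then every learner, even one told $P$ and $Q$, has expected risk at least $ct^2$ on some $S$-shift of size $\nu$ and some $h_\star\in\mathcal H$.

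The two bounds meet for *stable* classes, meaning those for which a constant $\kappa$ already gives the right order of the dimensions.

**Corollary 3.1.** Suppose $\mathrm{fat}(t)=O(t^{-p_1})$ and, for a constant $\kappa$, $\dim_{\{j,\dots,k\}}(t,t/\kappa)=O(t^{-p_j})$ for $j\ge2$. Given bounds $\nu_1\le\dots\le\nu_k\le n$, one can achieve
$$\mathcal R_{\mathrm{test}}(\hat h)\le\widetilde O\left(\sum_{j=1}^k\Big(\frac{\nu_j}{n}\Big)^{\frac2{2+p_j}}+\Big(\frac{\nu_k}{n+m}\Big)^{\min\{1,2/p_1\}}\right).\tag{3.1}$$
If also $\dim_{\{j,\dots,k\}}(t)=\Omega(t^{-p_j})$ as $t\to0$ for all $j\ge1$, then the sum over $j$ is a minimax lower bound up to logarithms. The last term is dominated by the sum once $m\ge n^2$.

*Proof.* For the upper bound, apply Theorem 2 with $\varepsilon^2$ of the order of the expression in (3.1). For the lower bound, apply Theorem 3 with $S=\{j,\dots,k\}$ and $\nu=\nu_j$. ∎

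Without stability, $\dim_S(t)$ still determines the cost of large shifts, provided the training covariate law is known.

**Theorem 4.** Suppose $\mathrm{fat}(t)<\infty$ for all $t>0$, and let $\emptyset\ne S\subsetneq[k]$. There are a finite $K=K(\mathcal H,S,\varepsilon)$ and a learner that knows $P$ with the following property. With probability at least $1-\delta$, for all $S$-shifts of all sizes $\nu$,
$$\mathcal R_{\mathrm{test}}(\hat h)\le\varepsilon^2+C\log^C\!\Big(\frac{nK}{\varepsilon\delta}\Big)\cdot\frac{\nu\,(1+\dim_S(\varepsilon/128))+K}{n}.$$

Take $\nu\ge K$. By Theorems 3 and 4, the number of labels needed for risk of order $\varepsilon^2$ lies between $\nu\dim_S(C\varepsilon)/\varepsilon^2$ and $\nu(1+\dim_S(c\varepsilon))/\varepsilon^2$, up to logarithms.

### 3.3 Comparison with the Additive Theory

Following SAAK, let $\mathcal M_2(t,\mathcal F)$ be the logarithm of the largest $t$-covering number of $\mathcal F$ in an empirical $L_2$ norm.

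**Proposition 3.2.**

**(a) Cascades.** Let $\mathcal H$ consist of the functions $u_k$ given by
$$u_1=f_1(x_1),\qquad u_j=\phi_j\big(u_{j-1},f_j(x_1,\dots,x_j)\big),$$
where $f_j$ ranges over a $[0,1]$-valued class $\mathcal F_j$. Suppose each $\phi_j:[0,1]^2\to[0,1]$ is $L$-Lipschitz in each argument and satisfies $|\phi_j(u,a)-\phi_j(u',a)|\ge|u-u'|/L$. Then, for $c$ and $\kappa$ depending only on $L$ and $k$,
$$\mathrm{fat}(t)\le8\sum_{i\ge1}\mathcal M_2(ct,\mathcal F_i),\qquad\dim_{\{j,\dots,k\}}(t,t/\kappa)\le8\sum_{i\ge j}\mathcal M_2(ct,\mathcal F_i).$$

**(b) XOR.** For $\{g(x_1)\oplus f(x_2):g\in\mathcal G,f\in\mathcal F\}$, we have $\mathrm{VC}(\mathcal F)-1\le\mathrm{vc}_2\lesssim1+\mathrm{VC}(\mathcal F)$.

**(c) OR.** For $\{g(x_1)\vee f(x_2):g\in\mathcal G,f\in\mathcal F\}$, we have $\mathrm{vc}_2\ge\mathrm{VC}(\mathcal G)$ if some $f\in\mathcal F$ is nonconstant.

After rescaling, additive models are cascades. So are generalized additive models with bi-Lipschitz links, and products of factors bounded away from zero.

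Consider two additive components with entropy exponents $p_2\le p_1\le2$. SAAK prove the bound
$$\widetilde O\big(\nu_2\,n^{-2/(2+p_2)}+\nu_1\,n^{-2/(2+p_1)}\big)$$
for ERM, assuming conditional completeness and an $L_\infty$ entropy bound. Already at $m=0$, (3.1) has smaller powers of the density ratios when the exponents are positive, and it needs neither assumption.

Part (c) shows that the right complexity cannot be read off from a feature in isolation. This does not contradict the OR experiments of SAAK, which test particular shifts. The hard shift is one that makes the region $\{f=0\}$ much more common than it was in training.

### 3.4 The Role of Unlabeled Data

The last term of Theorem 1(a) cannot be removed.

**Proposition 3.3.** Let $k=2$, $r\ge1$ and $\nu\ge2$, and fix $n$ and $m$. There is a binary class with $\mathrm{vc}_2\le1$ and $\mathrm{VC}(\mathcal H)\le2r+1$ with the following property. Every learner has expected risk at least $c\min\{1,\nu r/(n+m)\}$ on some noiseless instance with $\nu_1\le2$ and $\nu_2\le\nu$.

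On this class, any learner that uses only labeled data, including ERM, suffers the naive rate $\nu r/n$. Unlabeled *training* data reduce the rate to $\widetilde O((\nu+r)/n)$.

## 4 Analysis Overview

Write $a\preceq b$ for $a\le C(\kappa\Lambda)^Cb$, and put
$$\alpha_j=\frac{D_j}{n}+\frac{\Gamma}{n+m}.$$

**Formal Main Result.** Theorems 1(a) and 2 follow from a statement about the shape of the error set, in which $Q$ does not appear.

**Theorem 5.** In the setting of Theorem 2, there is a learner $\hat h:\mathcal W\to[0,1]$ such that the following holds with probability at least $1-\delta$. For every $t\in\mathcal T(\varepsilon)$,
$$\{|\hat h-h_\star|>t\}\subset B^1\cup\dots\cup B^k,$$
where $B^j$ is a $j$-cylinder with $P(B^j)\preceq\alpha_j/t^2$.

*Proof of Theorem 2.* Theorem 5 gives $t^2Q(|\hat h-h_\star|>t)\preceq\sum_j\nu_j\alpha_j$. Substitute this into
$$\mathcal R_{\mathrm{test}}(\hat h)\le\varepsilon^2+\sum_{t\in\mathcal T(\varepsilon)}4t^2\,Q(|\hat h-h_\star|>t).\tag{4.1}$$
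The sum has $O(\Lambda)$ terms. ∎

For binary classes, the dimension of a set of features reduces to that of single features.

**Lemma 4.1.** For binary classes, $\mathrm{vc}_S\lesssim1+\max_{j\in S}\mathrm{vc}_j$ and $\mathrm{VC}(\mathcal H)\lesssim1+\max_j\mathrm{vc}_j$.

*Proof.* Put $v=1+\max_{j\in S}\mathrm{vc}_j$, and take $r\ge v$ shattered pairs. Move every anchor $w_i'$ to $w_i$, changing one coordinate of $S$ at a time. Given the labels of the current $r$ points, Sauer's lemma allows at most $(er/v)^v$ labelings of the next $r$ points. The labels of the anchors are fixed, so $2^r\le(er/v)^{kv}$. This forces $r\lesssim v$.

For $\mathrm{VC}(\mathcal H)$, start all $r$ paths at one fixed point. Its label contributes a factor of two. ∎

*Proof of Theorem 1(a).* Apply Theorem 5 with $\varepsilon=1/4$ and $\kappa=2$, and round $\hat h$ to $\{0,1\}$. The error is at most $Q(|\hat h-h_\star|>1/4)\preceq\sum_j\nu_j\alpha_j$. Here $\Gamma\le1+\mathrm{VC}(\mathcal H)$, and Lemma 4.1 gives $D_j\lesssim1+\max_{i\ge j}\mathrm{vc}_i$. Since the $\nu_j$ are nondecreasing, $\sum_j\nu_jD_j\lesssim\sum_j\nu_j(1+\mathrm{vc}_j)$. ∎

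### 4.1 Learning-Theoretic Preliminaries

We may assume $n\ge4k$, since otherwise the upper bounds are trivial. Split the data into $4k$ independent *folds*. Each fold has $n_0=\lfloor n/4k\rfloor$ labeled examples and $N=n_0+\lfloor m/4k\rfloor\gtrsim n+m$ covariates in total.

Let $\hat P$ be the empirical law of the covariates in the fold in use. We always condition on earlier folds. Each high-probability event below is given failure probability $\delta'=\delta/(C\Lambda)$, and there are $O(\Lambda)$ such events.

For a finite family $\mathfrak A$ of sets fixed before a fold, Chernoff's bound gives, with probability $1-\delta'$ and for all $A\in\mathfrak A$,
$$P(A)\le2\hat P(A)+\gamma,\qquad\hat P(A)\le2P(A)+\gamma,\qquad\gamma=\frac{C\log(2|\mathfrak A|/\delta')}{N}.\tag{4.2}$$

A *partial function* takes values in $[0,1]$ but may be undefined at some points. Fat-shattering for a class of partial functions is defined as usual, with each witness required to be defined at all the shattered points. The next two lemmas are proved in Appendix A.

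**Lemma 4.2 (Lists).** Let $\mathcal C$ be a class of partial functions whose fat-shattering dimension at margin $t\le1/2$ is at most $v$, where $v\ge1$. From the covariates of one fold, one can compute a list $\mathcal L$ of total $[0,1]$-valued functions with $\log|\mathcal L|\lesssim v\log^2(N/t)$. For each fixed $c\in\mathcal C$, with probability $1-\delta'$, some $\varphi\in\mathcal L$ satisfies
$$P\big(c\text{ is defined and }|\varphi-c|>2t\big)\lesssim\frac{v\log^2(N/t)+\log(1/\delta')}{N}.$$

The second lemma selects from such lists when the good candidate is allowed to fail on one set from a known family. The probability of that set does not enter the bound. The size of the family is charged only to $N$, and not to $n$.

**Lemma 4.3 (Selection).** Let $\mathcal T=\mathcal T(\varepsilon')$ and $J=|\mathcal T|$. For each $t\in\mathcal T$, let $\mathcal N_t$ be a list of functions $\mathcal W\to[0,1]$ and let $\mathfrak B_t$ be a family of subsets of $\mathcal W$. Suppose that, for some $L,G\ge1$ and $\eta\ge0$, and for all $t\in\mathcal T$,
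$$\log|\mathcal N_t|\le L,\qquad t^2\log|\mathfrak B_t|\le G,\qquad\min_{f\in\mathcal N_t,\,B\in\mathfrak B_t}P\big(\{|f-h_\star|>t\}\setminus B\big)\le\frac\eta{t^2}.$$
For $\tau\in\mathcal T$, let $\mathfrak U_\tau$ be the family of unions formed from $\lceil(Jt/\tau)\log(2N)\rceil$ members of $\mathfrak B_t$ for each $t\ge\tau$ in $\mathcal T$, with repetitions allowed.

From one fold, one can compute $\hat h:\mathcal W\to[0,1]$ such that, with probability $1-3\delta'$ and for every $\tau\in\mathcal T$,
$$\min_{U\in\mathfrak U_\tau}P\big(\{|\hat h-h_\star|>64\tau\}\setminus U\big)\le\frac{C\log^C(N/\varepsilon'\delta')}{\tau^2}\Big(\eta+\frac Ln+\frac GN\Big).$$

### 4.2 Proof of Theorem 5

Put $\varepsilon_j=\varepsilon/(2^{11}\kappa^2)^{k-j}$. Call a sequence of families $(\mathfrak B_t)_t$ *$j$-admissible* if it has two properties:

- $t^2\log|\mathfrak B_t|\preceq\Gamma$.
- Every member of $\mathfrak B_t$ is a union $B^1\cup\dots\cup B^{j-1}$, where $B^i$ is an $i$-cylinder with $P(B^i)\preceq\alpha_i/t^2$.

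We prove the following by induction on $j$.

**Claim $j$.** Using $4j$ folds, the learner can compute a predictor $h_j$ and a $j$-admissible sequence $(\mathfrak B_t)_{t\in\mathcal T(\varepsilon_j)}$ such that
$$\min_{B\in\mathfrak B_t}P\big(\{|h_j-h_\star|>t\}\setminus B\big)\preceq\alpha_j/t^2\qquad\text{for all }t\in\mathcal T(\varepsilon_j).\tag{4.3}$$

Every set is a $k$-cylinder, so Claim $k$ is the theorem.

We first make a reduction. Summing over dyadic $t$,
$$\sum_{t\ge\tau}\frac t\tau\cdot\frac1{t^2}\le\frac2{\tau^2}.\tag{4.4}$$
Hence, if the input families of Lemma 4.3 are $j$-admissible, so is the sequence $(\mathfrak U_{t/64})_t$. To prove Claim $j$, it therefore suffices to supply inputs to Lemma 4.3 at resolution $\varepsilon'=\varepsilon_j/64$, with $j$-admissible families, $L\preceq D_j$ and $\eta\preceq\alpha_j$.

**Base case.** Take $\mathfrak B_t=\{\emptyset\}$. Obtain $\mathcal N_t$ by applying Lemma 4.2 to $\mathcal H$ at margin $t/2\ge\varepsilon_0$.

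**Inductive step.** Assume Claim $j$ for some $j<k$. Write $w=(y,x)$ with $y=(x_1,\dots,x_j)$. Fix any value $x_0$ of the remaining features, and let
$$g_\star(y)=h_\star(y,x_0).$$
For each $t\in\mathcal T(\varepsilon_{j+1}/64)$, put
$$s=\frac t{2\kappa},\qquad t'=\frac s{16\kappa}\in\mathcal T(\varepsilon_j).$$
Let $B_\star\in\mathfrak B_{t'}$ attain the minimum in (4.3) at scale $t'$. The learner does not know $B_\star$, nor the objects marked with $\circ$ or a tilde below. Steps 1 and 2 share a fold, Steps 3 and 4 share a fold, and Step 5 uses a third.

*Step 1: List the possible slices.* Apply Lemma 4.2 to $\{y\mapsto h(y,x_0):h\in\mathcal H\}$ at margin $s/16$. Since $1+\mathrm{fat}(s/16)\preceq\Gamma/t^2$, we obtain a list $\mathcal G_t$ of functions of $y$, and some $\tilde g\in\mathcal G_t$, with
$$\log|\mathcal G_t|\preceq\frac\Gamma{t^2},\qquad P(|\tilde g-g_\star|>s/8)\preceq\frac\Gamma{Nt^2}.\tag{4.5}$$

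*Step 2: Go to the slice.* For $h\in\mathcal H$, define a partial function
$$c_h(y,x)=h(y,x_0)\qquad\text{on the set }\{|h(y,x)-h_j(y,x)|\le t'\}.$$
Suppose these functions shatter points $(y^{(i)},x^{(i)})$ at margin $s/16$. Then the points $(y^{(i)},x_0)$, with anchors $(y^{(i)},x^{(i)})$, are $(s/16,t')$-shattered by $\mathcal H$. Since $t'=(s/16)/\kappa$, the partial class has dimension at most $D_{j+1}$.

Lemma 4.2 gives a list $\Phi_t$ with $\log|\Phi_t|\preceq D_{j+1}$, and some $\varphi^\circ\in\Phi_t$ with
$$P\big(|h_j-h_\star|\le t',\ |\varphi^\circ-g_\star|>s/8\big)\preceq D_{j+1}/N.$$
Combining this with (4.3) and (4.5),
$$P\big(\{|\varphi^\circ-\tilde g|>s/4\}\setminus B_\star\big)\preceq\alpha_j/t^2.\tag{4.6}$$

*Step 3: Remove the dependence on $x$.* For each $\varphi\in\Phi_t$, choose $(g_\varphi,B_\varphi)\in\mathcal G_t\times\mathfrak B_{t'}$ to minimize $\hat P(\{|\varphi-g|>s/4\}\setminus B)$. Let $(g^\circ,B^\circ)$ be the pair chosen for $\varphi^\circ$.

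The logarithm of the number of competing pairs is $\preceq\Gamma/t^2$. By (4.2), the bound (4.6) therefore also holds with $(g^\circ,B^\circ)$ in place of $(\tilde g,B_\star)$. By the triangle inequality, the set
$$A^\circ=\{|g^\circ-\tilde g|>s/2\}\setminus(B_\star\cup B^\circ)$$
has $P(A^\circ)\preceq\alpha_j/t^2$. It is a $j$-cylinder, because all the objects defining it depend only on $y$.

*Step 4: Build the new family.* Consider all sets
$$A=\{|g-g'|>s/2\}\setminus(B\cup B'),\qquad g,g'\in\mathcal G_t,\quad B,B'\in\mathfrak B_{t'}.$$
Choose $\theta_t\preceq\alpha_j/t^2$ at least as large as both our bound on $P(A^\circ)$ and the number $\gamma$ in (4.2) for this family. The learner can compute such a $\theta_t$, since neither bound depends on $P$ or $h_\star$.

Let $\mathfrak B_t'$ consist of the unions $B\cup B'\cup A$ for which $\hat P(A)\le3\theta_t$. By (4.2), each retained $A$ has $P(A)\le7\theta_t$, and $A^\circ$ is retained. Thus $(\mathfrak B_t')_t$ is $(j+1)$-admissible, and $\mathfrak B_t'$ has a member that contains $\{|g^\circ-\tilde g|>s/2\}$.

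*Step 5: Return from the slice.* For each $\varphi\in\Phi_t$, define partial functions
$$c_h^\varphi(y,x)=h(y,x)\qquad\text{on the set }\{|h(y,x_0)-g_\varphi(y)|\le s\}.$$
If they shatter points $(y^{(i)},x^{(i)})$ at margin $t/2$, then these points, with anchors $(y^{(i)},x_0)$, are $(t/2,s)$-shattered by $\mathcal H$. Since $s=(t/2)/\kappa$, the dimension is again at most $D_{j+1}$.

Apply Lemma 4.2 for each $\varphi$, and let $\mathcal N_t$ be the union of the resulting lists. Then $\log|\mathcal N_t|\preceq D_{j+1}$.

The function $c_{h_\star}^{\varphi^\circ}$ is defined wherever $|g^\circ-\tilde g|\le s/2$ and $|\tilde g-g_\star|\le s/8$. By Lemma 4.2, (4.5) and Step 4,
$$\min_{f\in\mathcal N_t,\,B\in\mathfrak B_t'}P\big(\{|f-h_\star|>t\}\setminus B\big)\preceq\frac{D_{j+1}}N+\frac\Gamma{Nt^2}\preceq\frac{\alpha_{j+1}}{t^2}.$$
So $(\mathcal N_t,\mathfrak B_t')$ are the inputs required by the reduction. Lemma 4.3, applied on a fourth fold, proves Claim $j+1$. ∎

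### 4.3 Proof of Theorem 4

When $P$ is known, the slice can be drawn from the training distribution. This makes the first leg of the round trip unnecessary.

Write $w=(y,x)$, where $x$ collects the features in $S$. Choose a power of two $s\le1/2$ with $\dim_S(\varepsilon/128,s)=\dim_S(\varepsilon/128)$. Put
$$D=1+\dim_S(\varepsilon/128),\qquad K=\frac{1+\mathrm{fat}(s/512)}{s^2}.$$
In this proof $\Lambda=\log(nK/\varepsilon\delta)$, and $\preceq$ hides only constants and powers of $\Lambda$. We may assume $K\le n$. The learner simulates $m=n^2$ unlabeled examples, so $K/N\lesssim1/n$.

The base case above, run at resolution $s/4$, gives $h_1$ with $P(|h_1-h_\star|>s/4)\preceq K/n$. Draw $\lceil\log_2(1/\delta')\rceil$ independent random maps $y\mapsto x_0(y)$, with $x_0(y)\sim P(\cdot\mid y)$. For each map, put
$$g(y)=h_1(y,x_0(y)),\qquad g_\star(y)=h_\star(y,x_0(y)).$$
By Markov's inequality, with probability $1-\delta'$ some map has $P(|g-g_\star|>s/4)\preceq K/n$. Call such a map good.

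For each map, Step 1 gives a list $\mathcal G$ with $\log|\mathcal G|\preceq K$. For a fixed good map, some $\tilde g\in\mathcal G$ has $P(|\tilde g-g_\star|>s/8)\preceq K/N$. Hence $P(|g-\tilde g|>s/2)\preceq K/n$. Let $\mathfrak B$ consist of all sets $\{|g-g'|>s/2\}$, over all maps and all $g'\in\mathcal G$, whose probability satisfies this last bound.

For each map and each $t\in\mathcal T(\varepsilon/64)$, run Step 5 with $g$ in place of $g_\varphi$ and with the fixed tolerance $s$. The partial classes have dimension at most $D$. Apply Lemma 4.3 with
$$\mathfrak B_t=\mathfrak B,\qquad L\preceq D,\qquad G\preceq K,\qquad\eta\preceq(D+K)/N.$$
For each $t\in\mathcal T(\varepsilon)$, this covers $\{|\hat h-h_\star|>t\}$ by two sets. The first depends only on $y$ and has $P$-probability $\preceq K/(nt^2)$. The second has $P$-probability $\preceq D/(nt^2)$. An $S$-shift preserves the first probability and multiplies the second by at most $\nu$. Now apply (4.1). ∎

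## 5 Discussion

A shift in a feature is cheap when changing that feature leaves few new labels to be learned. Additivity is one way to ensure this, and the conditional dimensions measure it in general.

Three questions remain. For real-valued classes that are not stable, our bounds need not match at moderate shifts or when $P$ is unknown. The unlabeled term is tight for some classes, but we have not determined it for each class. Finally, it is open which efficient training procedures attain these rates.

## A Proofs of Main Technical Results

### A.1 Proof of Lemma 4.2

We use the one-inclusion bound of Haussler et al. (1994), in its form for partial classes (Alon et al., 2021).

> For a binary partial class of VC dimension at most $v$, there is a rule mapping $3v$ labeled examples to a total binary function. For any target in the class, and any distribution supported where that target is defined, the rule's expected error on independent examples is at most $v/(3v+1)<1/3$.

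We recall how this yields compression. Fix a target and at most $M$ points at which it is defined. By the minimax theorem, there is a distribution over $3v$-tuples of these points under which the rule errs at each point with probability at most $1/3$. By Hoeffding's inequality, some majority vote over $O(\log2M)$ tuples is correct at every point. So a fixed reconstruction map recovers all the labels from a sequence of $O(v\log2M)$ of the labeled points. Define this map arbitrarily on unrealizable sequences.

**Reduction to binary concepts.** Let $E=t\mathbb Z\cap[0,1]$. For $c\in\mathcal C$ and $\ell\in E$, put
$$\bar c(w,\ell)=+1\ \text{ if }c(w)\ge\ell+t,\qquad\bar c(w,\ell)=-1\ \text{ if }c(w)\le\ell-t,$$
and leave $\bar c(w,\ell)$ undefined otherwise. A shattered set cannot contain two pairs with the same $w$. So the class of all $\bar c$ has VC dimension at most $v$.

To a total binary function $\beta$, associate
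$$\varphi(w)=\max\big(\{0\}\cup\{\ell\in E:\beta(w,\ell)=+1\}\big).$$
Suppose $c(w)$ is defined and $\beta(w,\cdot)$ agrees with $\bar c(w,\cdot)$ wherever the latter is defined. Then $|\varphi(w)-c(w)|\le2t$.

**The list.** Let $w_1,\dots,w_N$ be the covariates of the fold, and let $R=O(v\log(N/t))$ be the compression length for $M=N|E|$. Let $\mathcal L$ contain the zero function and the functions $\varphi$ reconstructed from all sequences of $R$ triples $(w_i,\ell,\pm1)$. Then $|\mathcal L|\le1+(2N|E|)^R$.

Some member of $\mathcal L$ is within $2t$ of $c$ at every $w_i$ where $c$ is defined. The zero function covers the case where no $\bar c(w_i,\ell)$ is defined.

Each fixed choice of indices, levels and signs gives a function that is independent of at least $N-R$ of the covariates. The probability that its error set has mass above $\eta$ and yet misses all those covariates is at most $e^{-\eta(N-R)}$. A union bound finishes the proof when $R\le N/2$. Otherwise the asserted error bound is trivial. ∎

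### A.2 Proof of Lemma 4.3

**Merging scales.** Given $(f_t)\in\prod_t\mathcal N_t$, define a function $h$ as follows. At $w$, let $I_t=[f_t(w)-t,f_t(w)+t]\cap[0,1]$. Take the smallest $\tau\in\mathcal T$ for which $\bigcap_{t\ge\tau}I_t$ is nonempty, and let $h(w)$ be the left endpoint of this intersection.

If every $I_t$ contains $h_\star(w)$, then $|h-h_\star|(w)\le2\varepsilon'$. Otherwise $|h-h_\star|(w)\le4t$, where $t$ is the largest scale with $h_\star(w)\notin I_t$. Let $\mathcal N$ be the list of all merged functions. Then $\log|\mathcal N|\le JL$.

Define the polytope of nonnegative functions
$$\mathcal B=\mathrm{conv}\Big\{\sum_{t\in\mathcal T}t\,\mathbf 1_{B_t}:B_t\in\mathfrak B_t\Big\}.$$
Let $(f_t,B_t)$ attain the minima in the hypothesis, and let $h^\circ$ be the merge of these $f_t$. Put $E_t=\{|f_t-h_\star|>t\}\setminus B_t$. Then
$$|h^\circ-h_\star|\le4(\varepsilon'+b^\circ+e^\circ),\qquad b^\circ=\sum_tt\mathbf 1_{B_t}\in\mathcal B,\qquad e^\circ=\sum_tt\mathbf 1_{E_t}.\tag{A.1}$$
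Write $\|\cdot\|$ for the $L_2(\hat P)$ norm. By Cauchy–Schwarz and (4.2), with probability $1-\delta'$,
$$\|e^\circ\|^2\le J\sum_tt^2\hat P(E_t)\lesssim J^2\eta+\frac{J\log(2J/\delta')}{N}.\tag{A.2}$$

**The tournament.** For each unordered pair $h,h'\in\mathcal N$, choose $\hat b\in\mathcal B$ to minimize $\|\psi\|$, where
$$\psi=\big(|h-h'|-8\varepsilon'-8\hat b\big)_+ .$$
Break ties using only $\hat P$, and put $\rho(h,h')=\|\psi\|$. First-order optimality gives
$$\hat P[\psi b]\le\hat P[\psi\hat b]\qquad\text{for all }b\in\mathcal B.\tag{A.3}$$
Using the labeled examples of the fold, define
$$T(h,h')=\sum_{i=1}^{n_0}\psi(w_i)\,\mathrm{sign}(h-h')(w_i)\Big(z_i-\frac{h(w_i)+h'(w_i)}2\Big).$$
Note that $T(h',h)=-T(h,h')$. The *score* of $h$ is $\max\{\rho(h,h'):h'\in\mathcal N,\ T(h,h')\le0\}$. Output a function $\hat h\in\mathcal N$ of least score.

**The score of $h^\circ$.** Condition on $\hat P$. This fixes every $\psi$, and the labeled covariates become a uniform sample without replacement from the fold.

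Fix $h'$ with $\rho=\rho(h^\circ,h')\ge16\|e^\circ\|$, and put
$$X=\psi\cdot\mathrm{sign}(h^\circ-h')\cdot\Big(h_\star-\frac{h^\circ+h'}2\Big).$$
Then $|X|\le\psi\le1$. By (A.1), (A.3) and Cauchy–Schwarz,
$$\hat PX\ \ge\ \tfrac12\hat P\big[\psi\,(|h^\circ-h'|-8\varepsilon'-8b^\circ)\big]-4\hat P[\psi e^\circ]\ \ge\ \frac{\rho^2}2-4\rho\|e^\circ\|\ \ge\ \frac{\rho^2}4.$$

Take $\lambda=1/24$. We first integrate out the noise. We then use Hoeffding's theorem that exponential moments of a sum sampled without replacement are at most those with replacement. Finally we use $e^a\le1+a+a^2$ for $|a|\le1$. This gives
$$\mathbb E\,e^{-\lambda T(h^\circ,h')}\le\Big(\hat P\,e^{-\lambda X+\lambda^2\psi^2/2}\Big)^{n_0}\le\Big(1-\frac{\lambda\rho^2}4+3\lambda^2\rho^2\Big)^{n_0}\le e^{-n_0\rho^2/192}.$$
By Markov's inequality and a union bound over $h'$, with probability $1-\delta'$ the score of $h^\circ$ is at most $\rho_0$, where
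$$\rho_0^2=256\|e^\circ\|^2+\frac{192\log(|\mathcal N|/\delta')}{n_0}.$$
The score of $\hat h$ is then also at most $\rho_0$. One of $T(\hat h,h^\circ)$ and $T(h^\circ,\hat h)$ is nonpositive, so $\rho(\hat h,h^\circ)\le\rho_0$.

Let $\hat b$ and $\psi$ now belong to the pair $(\hat h,h^\circ)$. By (A.1),
$$|\hat h-h_\star|\le12\varepsilon'+12b+e,\qquad b=\frac{2\hat b+b^\circ}3\in\mathcal B,\qquad e=\psi+4e^\circ,\tag{A.4}$$
and $\|e\|\le2\rho_0$.

**From convex combinations to unions.** Write $b=\sum_tt\,p_t$, where $p_t(w)$ is the probability that $w\in B$ under some distribution $\mu_t$ on $\mathfrak B_t$. Fix $\tau\in\mathcal T$.

If $p_t(w)<\tau/(Jt)$ for all $t\ge\tau$, then $b(w)<2\tau$, because the scales below $\tau$ sum to less than $\tau$. By (A.4), a point with $|\hat h-h_\star|>64\tau$ therefore has either $e>\tau$, or $p_t\ge\tau/(Jt)$ for some $t\ge\tau$.

For each $t\ge\tau$, draw $\lceil(Jt/\tau)\log(2N)\rceil$ independent sets from $\mu_t$. A point of the second kind is missed by their union with probability at most $1/(2N)$. So some $U\in\mathfrak U_\tau$ contains all points of the second kind in the fold. For this $U$,
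$$\hat P\big(\{|\hat h-h_\star|>64\tau\}\setminus U\big)\le4\rho_0^2/\tau^2.$$

By (4.4), $\log|\mathfrak U_\tau|\lesssim JG\log(2N)/\tau^2$. Apply (4.2), with failure probability $\delta'/J$ for each $\tau$, to the family
$$\big\{\{|h-h_\star|>64\tau\}\setminus U:\ h\in\mathcal N,\ U\in\mathfrak U_\tau\big\}.$$
This family is fixed before the fold is drawn. Together with (A.2), this proves the lemma. ∎

## B Lower Bounds

Given shattered pairs $(w_i,w_i')_{i\le r}$ that agree outside $S$, let $\mu$ and $\mu'$ be the empirical laws of the $w_i$ and of the $w_i'$. For $\pi\in(0,1]$, put
$$P=\Big(1-\frac\pi\nu\Big)\mu'+\frac\pi\nu\,\mu,\qquad Q=(1-\pi)\mu'+\pi\mu.\tag{B.1}$$
Then $Q\le\nu P$. The laws $\mu$ and $\mu'$ have the same marginal outside $S$, so $(P,Q)$ is an $S$-shift of size $\nu$.

### B.1 Proof of Theorem 1(b)

Assume $r=\mathrm{vc}_j\ge1$. Use (B.1) with $\pi=\min\{1,\nu r/(2n)\}$, and let $h_\star$ be the witness of a uniformly random sign pattern.

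The labels of the anchors carry no information. The points $w_i$ are distinct and none of them is an anchor, so each has $P$-mass at most $1/(2n)$. Each is therefore absent from the labeled sample with probability at least $1/2$. In that case its label is a fair coin given the data. The expected risk is at least $\pi/8$. ∎

### B.2 Proof of Theorem 3

We use two standard facts (Massart, 2007).

- *Varshamov–Gilbert bound.* The cube $\{\pm1\}^r$ contains at least $e^{r/8}$ points at pairwise Hamming distance at least $r/4$.
- *Birgé's form of Fano's inequality.* Suppose $M\ge2$ laws have pairwise Kullback–Leibler divergences at most $\frac12\log M$. Then every test errs with probability at least $1/(2e+1)$ under one of them.

Take $r\ge1$ pairs that are $(t,t/\sqrt\nu)$-shattered. The first fact gives a set $V_0$ of at least $e^{r/8}$ witnesses that are $t$-separated in $L_2(\mu)$. Let $V_{i+1}$ be a maximal $2^{i+1}t$-separated subset of $V_i$. For $J=1+\lceil\log_2(1/t)\rceil$, the set $V_J$ is a singleton.

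Hence $|V_i|/|V_{i+1}|\ge e^{r/(8J)}$ for some $i<J$. Put $u=2^it$. Every point of $V_i$ is within $2u$ of a point of $V_{i+1}$. By the pigeonhole principle, there are $M\ge e^{r/(8J)}>1$ witnesses whose pairwise distances in $L_2(\mu)$ lie in $[u,4u]$.

Use (B.1) with $\pi=t^2/u^2$. These $M$ witnesses are $t$-separated in $L_2(Q)$. The divergences between their data laws are at most
$$\frac n2\Big(\frac{4t^2}\nu+\frac\pi\nu\cdot16u^2\Big)=\frac{10nt^2}\nu.$$
This is at most $\frac12\log M$ when $n\le\nu r/(160Jt^2)$. By the second fact, the expected risk is at least $t^2/(4(2e+1))$ under one of the witnesses. ∎

### B.3 Proof of Proposition 3.3

Put $M=n+m$, and give the learner labels for all $M$ examples. Choose a prime $q\ge10(r^2+M+1)$. Let $x_1=y\in\mathbb F_q^2$ and $x_2=x\in\{0,1\}$. For $\theta\in\{0,1\}$ and a polynomial $p$ over $\mathbb F_q$ of degree less than $r$, define
$$h_{\theta,p}(y,x)=\theta x\oplus\mathbf 1\{y\in\mathrm{graph}(p)\}.$$

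Given the anchors' labels, the bit $\theta$ determines all labels at points with the same $y$. So $\mathrm{vc}_2\le1$. Any $r$ points of a graph determine it, so $\mathcal H$ is a union of two classes of VC dimension at most $r$. Hence $\mathrm{VC}(\mathcal H)\le2r+1$.

Let $\gamma=\min\{1/(2\nu),\,r/(10M)\}$. A training example has one of three types.

| Type | Probability | $x$ | $y$ |
|---|---|---|---|
| 1 | $1-2\gamma$ | $0$ | uniform |
| 2 | $\gamma$ | $1$ | uniform |
| 3 | $\gamma$ | $1$ | uniform on $\mathrm{graph}(p)$ |

Under $Q$, let $y$ be uniform and, independently, let $x=1$ with probability $\nu\gamma$. Then $\nu_1\le2$ and $\nu_2\le\nu$.

Draw $\theta$ and $p$ uniformly, and condition on the test point having $x=1$. Compare this with an *ideal* experiment that has the same types. In the ideal experiment all $y$'s are independent and uniform. The three types receive labels $0$, $\theta$ and $1\oplus\theta$, and the test label is $\theta$. Types 2 and 3 are equally likely, so the ideal observations are independent of $\theta$. Every binary prediction then errs with probability $1/2$.

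A uniform $p$ takes independent uniform values at any $r$ distinct arguments. The two experiments can therefore be coupled to agree unless one of the following occurs:

- There are more than $r$ examples of type 3. This has probability at most $1/10$.
- There are at most $r$ such examples, and two share a first coordinate of $y$. This has probability at most $r^2/q$.
- Another example, or the test point, lies on $\mathrm{graph}(p)$. This has probability at most $(M+1)/q$.

These probabilities total at most $1/5$. So the misclassification probability is at least $\nu\gamma(1/2-1/5)$. Allowing real-valued predictions lowers the squared risk by at most a factor of four. ∎

## C Proof of Proposition 3.2

**(a)** Let $j\ge2$ and $A=L^k$. The output $u_k$ is a function of $(u_{j-1},f_j,\dots,f_k)$. This function is $A$-Lipschitz in each argument, and it contracts distances in its first argument by a factor of at most $A$.

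Take $h,h'\in\mathcal H$ with components $f_i,f_i'$, and put $\Delta=\sum_{i\ge j}|f_i-f_i'|$. Suppose $w$ and $w'$ share their first $j-1$ coordinates. Then $u_{j-1}$ takes the same value at both points, and so does $u_{j-1}'$. Evaluating at $w'$ gives
$$|u_{j-1}-u_{j-1}'|\le A\big(|h-h'|(w')+A\Delta(w')\big).$$
Evaluating at $w$ then gives
$$|h-h'|(w)\le A^2|h-h'|(w')+A^3\big(\Delta(w)+\Delta(w')\big).\tag{C.1}$$

Take $\kappa\ge4A^2$ and $r$ pairs that are $(t,t/\kappa)$-shattered. As in Appendix B.2, there are at least $e^{r/8}$ witnesses that are $t$-separated in $L_2(\mu)$. For any two of them, the first term on the right of (C.1) is at most $t/2$. So for some $i\ge j$, their $i$th components are more than $2ct$ apart in $L_2((\mu+\mu')/2)$, for a suitable $c$.

Distinct witnesses therefore lie in distinct cells of the product of $ct$-covers of $\mathcal F_j,\dots,\mathcal F_k$. This gives $r/8\le\sum_{i\ge j}\mathcal M_2(ct,\mathcal F_i)$. The bound on $\mathrm{fat}(t)$ follows in the same way from $|h-h'|\le A\sum_i|f_i-f_i'|$, and it covers the case $j=1$.

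**(b)** Given the anchors' labels, the labels of $r$ test points are determined by the values of $f$ at $2r$ points. By Sauer's lemma, $2^r\le\sum_{i\le\mathrm{VC}(\mathcal F)}\binom{2r}i$. This forces $r\lesssim1+\mathrm{VC}(\mathcal F)$.

For the lower bound, fix $g$ and $x_1$, and take a set shattered by $\mathcal F$. Use one of its points as the anchor of all the others.

**(c)** Choose $f\in\mathcal F$ and $x,x'$ with $f(x)=0$ and $f(x')=1$. Let $y_1,\dots,y_r$ be shattered by $\mathcal G$. As $g$ varies, the points $(y_i,x)$ take all labelings, while the anchors $(y_i,x')$ always have label $1$. ∎
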